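# Local Optima in Smoothed Quasi-Polynomial Time for Linear Stackelberg Problems with Small Subdeterminants and Small Leader Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The duality gap penalty of Anandalingam and White is exact, but their algorithm can stop at a point that is not locally optimal. This note gives an algorithm that reaches a true local optimum and bounds its work. We consider bounded problems with integer coefficients, polynomially bounded subdeterminants and leader costs, and right-hand sides perturbed by noise of inverse polynomial relative size. The algorithm solves quasi-polynomially many linear programs. Except with a prescribed small probability, it returns a local optimum of a feasible instance, and this point locally maximizes the penalty function for an explicit penalty. Leader constraints that involve the follower's variables are allowed, provided that a feasible starting point can be computed. Without the noise, the same class of problems is NP-hard.**

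## I. Introduction

In a static Stackelberg game, a leader commits to a vector $x$ and a follower answers with a vector $y$. Write $z=(x,y)$. If the data are linear and ties are broken in the leader's favor, the game takes the following form.

P1:

$$\operatorname*{Max}_{z}\ cz=ax+by\quad\text{subject to}\quad Ax+By\le p,\quad x\ge0, \tag{1}$$

where $y$ solves

$$\operatorname*{Max}_{y}\ dy\quad\text{subject to}\quad Cx+Dy\le q,\quad y\ge 0. \tag{2}$$

We call $Ax+By\le p$ the *coupling rows*. Constraints on $x$ alone can be listed in (2), so there may be no coupling rows.

Let $z\in\mathbb R^n$, $h=(p,q)\in\mathbb R^m$, and $L=n+m$. The $L$ inequalities, sign constraints included, are written $Gz\le(h,0)$. Let $\Delta$ be the largest absolute value of a subdeterminant of $G$, and let $\gamma=\max\{1,\|c\|_1\}$. An unmarked norm is the maximum norm. Two assumptions are used.

A1: The data $A,B,C,D,a,b,d$ are integer, $Gz\le0$ only for $z=0$, and the dual of (2) is feasible.

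A2: The vector $h$ is random, $\|h\|\le1$, and there is $\sigma\in(0,1]$ such that

$$|\Pr(h\in E)-\Pr(h+t\in E)|\le m\|t\|/\sigma \tag{3}$$

for every vector $t$ and measurable set $E$.

For example, (3) holds if the entries of $h$ are independent and uniform on arbitrary intervals of length $\sigma$. For bounded $h$, the condition $\|h\|\le1$ is only a choice of units. The matrices and objectives are not perturbed.

A *starting rule* is a fixed procedure that, given a right-hand side, returns a feasible point of P1 or gives up. Let $\alpha$ be its probability of success on $h$. Without coupling rows, two linear programs find a feasible point whenever one exists, so $\alpha$ is the probability that P1 is feasible. With coupling rows one may, for instance, try a fixed decision of the leader.

Our main result, Theorem 6, is as follows. Assume A1 and A2, let $0<\varepsilon<1$, and put $J=\lfloor\log_2m\rfloor+2$. One call of the starting rule and at most

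$$\left(\frac{L\Delta\gamma}{\sigma\varepsilon}\right)^{O(J)}\left(\frac J\varepsilon\right)^{O(J^2)} \tag{4}$$

linear programs produce an exact local optimum of P1 with probability at least $\alpha-\varepsilon$. The second factor is absent if there are no coupling rows. If $\Delta$, $\gamma$, and $1/\sigma$ are polynomial in $L$ and $\varepsilon$ is fixed, the bound is $L^{O(\log L)}$ without coupling rows and $L^{O(\log L\log\log L)}$ with them.

Anandalingam and White [2] showed that a finite penalty on the follower's duality gap is exact, and they proposed a sequence of linear programs for reaching a local optimum. A global version followed in [17], and its assumptions were weakened in [5]. The stopping points of such methods need not be local optima [6]. Still [14] gave a local algorithm for generic data. Recognizing a local optimum is NP-hard [16], and Prokopyev and Ralphs [11] proved the same for finding one. Polynomial algorithms are known for a single leader variable without upper-level constraints [15], and for a follower of fixed size (see [4]). When both players are large, we know of no published bound better than exponential, with or without noise.

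The present result differs from [2] in three ways. First, the point returned is a certified local optimum. Second, the number of linear programs is quasi-polynomial on a class that is NP-hard without noise (Example E2). Third, the penalty needed for local exactness is explicit, and the follower's dual region may be unbounded. In return we need A2, and (4) depends on the magnitudes of $\Delta$ and $\gamma$ rather than on their bit lengths.

The framework is the smoothed analysis of Spielman and Teng [13], in which a quasi-polynomial bound is known for local max-cut [8]. Recursive perturbation of degenerate constraints goes back to Wolfe [18]. Accepting only substantial improvements is standard in approximate local search [10], and our monotone relaxation of the coupling rows is in the spirit of [3]. Theorems 1–3 are explicit forms of familiar facts. The new ingredients are Theorem 4, by which each scale of noise halves the degeneracy, and a search that usually sees the noise of a given scale only after its position at that scale has settled.

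## II. The Penalty Function

Let $Z(h)=\{z: Gz\le(h,0)\}$, which is bounded by A1. Let $s(z,h)=(h,0)-Gz$ be the vector of slacks. A row is *tight* if its slack is zero. The follower's dual region is $W=\{w\ge0: w'D\ge d\}$, and the duality gap is

$$\pi(z,w)=w'(q-Cx)-dy=w'(q-Cx-Dy)+(w'D-d)y. \tag{5}$$

The penalized problem of [2] is the following.

P2:

$$\operatorname*{Max}_{z\in Z(h),\ w\in W}\ cz-K\pi(z,w).$$

Eliminating $w$ gives the penalty function

$$\Phi_K(z)=cz-K\min_{w\in W}\pi(z,w),\qquad z\in Z(h). \tag{6}$$

The minimum is a linear program and is attained at a vertex of $W$. It is zero exactly on the feasible set $S(h)$ of P1.

All terms on the right of (5) are nonnegative on $Z(h)\times W$. This gives the following property.

(T) If $z\in S(h)$, $\tilde z\in Z(h)$, and every row tight at $z$ is tight at $\tilde z$, then $\tilde z\in S(h)$.

Let $S_0(q)$ be the feasible set of P1 with the coupling rows deleted, and let $Q=\{q:S_0(q)\ne\emptyset\}$. Since $W\neq\emptyset$, we have $q\in Q$ exactly when $Cx+Dy\le q$ has a nonnegative solution. Thus, $q\in Q$ and $\tilde q\ge q$ imply $\tilde q\in Q$.

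## III. Theoretical Results

Only A1 is assumed in this section. Each row of $G$ has 1-norm at most $n\Delta$. By Cramer's rule, any cone $\{e:He\le0\}$, with $H$ a submatrix of $G$, is generated by integer vectors of norm at most $\Delta$.

We begin with an explicit exact penalty; compare [19] and, for local solutions, [6], [9].

*Theorem 1:* Let $K>\gamma\Delta^2$. A point of $S(h)$ is a local optimum of P1 if and only if it is a local maximizer of $\Phi_K$ on $Z(h)$. If there are no coupling rows, every local maximizer of $\Phi_K$ lies in $S(h)$, so the two problems have the same local and global solutions.

*Proof:* Since $\Phi_K(z)=cz$ on $S(h)$, the "if" part is clear.

Let $z^*$ be a local optimum of P1, and let $w$ be a vertex of $W$. If $\pi(z^*,w)>0$, then $cz-K\pi(z,w)<cz^*$ near $z^*$. Suppose that $\pi(z^*,w)=0$. Take an integer generator $e$, with $\|e\|\le\Delta$, of the cone of feasible directions of $Z(h)$ at $z^*$. The entries of $w$ have a common denominator of at most $\Delta$. Hence the rate of change of $\pi(\cdot,w)$ along $e$ is either zero or at least $1/\Delta$.

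In the first case, short steps along $e$ stay in $S(h)$, so $ce\le0$. In the second case, $ce\le\gamma\Delta<K/\Delta$. Thus, $z^*$ maximizes $cz-K\pi(z,w)$ on $Z(h)$. Taking the maximum over the finitely many vertices proves the "only if" part.

Finally, suppose that there are no coupling rows and $z\in Z(h)\setminus S(h)$. For the given $x$, the follower has an integer feasible direction $e$ with $\|e\|\le\Delta$ and $de\ge1$. Along it, $\Phi_K$ grows at a rate of at least $K-\gamma\Delta>0$. ∎

Local optimality is easy to test when the tight rows are independent (cf. [6], [14]).

*Definition:* A *basis* $\mathcal B$ is a set of $n$ linearly independent rows of $G$. For $i\in\mathcal B$, let $e_i$ be the corresponding column of $-|\det G_{\mathcal B}|\,G_{\mathcal B}^{-1}$. A direction $e\neq0$ is *admissible* at $z\in S(h)$ if $z+te\in S(h)$ for all small $t>0$.

The vector $e_i$ is integer and $\|e_i\|\le\Delta$. It increases the slack of row $i$ and leaves the other slacks of $\mathcal B$ unchanged.

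To test admissibility, find the largest $\bar t$ with $z+\bar te\in Z(h)$. By (T), $e$ is admissible exactly when $\bar t>0$ and the minimum in (6) is zero at $z+\bar te/2$. The whole segment then lies in $S(h)$. The test takes one linear program.

*Theorem 2:* Let $z\in S(h)$, and let the basis $\mathcal B$ contain all rows tight at $z$. If no admissible $e\in\{\pm e_i:i\in\mathcal B\}$ has $ce>0$, then $z$ is a local optimum of P1.

*Proof:* Let $\tilde z\in S(h)$ be so close to $z$ that its tight rows are tight at $z$. Write $\tilde z-z=\sum_it_ie_i$ and fix $i$ with $t_i\ne0$. If row $i$ is tight at $z$, then $t_i>0$ and row $i$ is not tight at $\tilde z$. Hence, in every case, $z+t\,t_ie_i$ lies in $Z(h)$ for small $t>0$, and every row tight at $\tilde z$ is tight there. By (T), $t_ie_i$ is admissible, so $t_i\,ce_i\le0$. Summing gives $c\tilde z\le cz$. ∎

We shall need to move a point from one right-hand side to another. Put $\Lambda=2n^3\Delta^3$.

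*Theorem 3:* Given $z\in S_0(q)$ and $\tilde q\in Q$, three linear programs produce $\tilde z\in S_0(\tilde q)$ with $\|\tilde z-z\|\le\Lambda\|\tilde q-q\|$.

*Proof:* We use the following sensitivity theorem [7], [12, Theorem 10.5]. Let $H$ be an integer matrix with at most $n$ columns and subdeterminants at most $\Delta$ in absolute value. If $\max\{fu:Hu\le r\}$ and $\max\{fu:Hu\le\tilde r\}$ are both finite, then each optimal solution of the first is within $n\Delta\|r-\tilde r\|$ of an optimal solution of the second.

Let $t=\|\tilde q-q\|$. Compute a point nearest to $z$ among the nonnegative solutions of $Cx+Dy\le\tilde q$, and let $\tilde x$ be its leader's part. The theorem with $f=0$ gives $\|\tilde x-x\|\le n\Delta t$. Hence $\tilde q-C\tilde x$ is within $2n^2\Delta^2t$ of $q-Cx$. Now compute the follower's optimal value for $(\tilde x,\tilde q)$, and then an optimal response $\tilde y$ nearest to $y$. The theorem gives $\|\tilde y-y\|\le\Lambda t$. ∎

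We call this operation a *transfer*. It fails only if $\tilde q\notin Q$.

The obstacle to using Theorem 2 is that many dependent rows may be nearly tight, so that improving steps become very short. The next result shows how fresh noise reduces this degeneracy.

*Definition:* The *nullity* of a set $I$ of rows is $\nu(I)=|I|-\operatorname{rank}G_I$. The set is *$\rho$-tight for $h$* if some $z\in\mathbb R^n$ satisfies $|s_i(z,h)|\le\rho$ for all $i\in I$.

Nullity is monotone under inclusion, and the set of all rows has nullity $m$.

*Theorem 4:* Fix a set $I$ of rows, a vector $\bar h$, and $\rho,\eta>0$. Let $\xi$ be uniform on $[-1,1]^m$. With probability at least $1-2L^3\Delta\rho/\eta$, every subset of $I$ that is $\rho$-tight for $\bar h+\eta\xi$ has nullity at most $\nu(I)/2$.

*Proof:* We may assume that $2L^3\Delta\rho/\eta\le1$. Put $k=\nu(I)$ and $l=\lfloor k/2\rfloor+1$. For $\tilde I\subseteq I$, let

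$$N(\tilde I)=\{\lambda\in\mathbb R^L:\ \lambda'G=0,\ \lambda_i=0\text{ for }i\notin\tilde I\}.$$

This space has dimension $\nu(\tilde I)$. If $\nu(\tilde I)\ge l$, it is obtained from $N(I)$ by setting $k-\nu(\tilde I)<l$ suitable coordinates to zero. Hence at most $(L+1)^l$ distinct spaces of dimension at least $l$ occur.

Fix such a space $N$, of dimension $r\ge l$. For $\lambda\in N$, let $\hat\lambda$ consist of the first $m$ entries. The last $n$ rows of $G$ form a negative identity matrix. Therefore $\hat\lambda$ determines $\lambda$, and $\|\lambda\|_1\le(1+n\Delta)\|\hat\lambda\|_1$.

Take an $m\times r$ matrix whose columns span $\{\hat\lambda:\lambda\in N\}$. Multiply it on the right by the inverse of an $r\times r$ submatrix of largest absolute determinant. By Cramer's rule, the product has entries in $[-1,1]$, and it contains an identity matrix on a set $U$ of $r$ rows. Its columns come from vectors $\lambda\in N$ with $\|\lambda\|_1\le m(1+n\Delta)\le L^2\Delta$.

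Suppose that $N=N(\tilde I)$ for some $\rho$-tight set $\tilde I$. Since $\lambda's(z,h)=\hat\lambda'h$ for all $z$ and $h$, each of these $r$ vectors satisfies

$$|\hat\lambda'(\bar h+\eta\xi)|\le L^2\Delta\rho .$$

Given the entries of $\xi$ outside $U$, these inequalities confine each entry in $U$ to an interval of length $2L^2\Delta\rho/\eta$. They therefore hold with probability at most $(L^2\Delta\rho/\eta)^l$. Summing over the spaces $N$ gives at most

$$\bigl((L+1)L^2\Delta\rho/\eta\bigr)^l\le2L^3\Delta\rho/\eta.\qquad∎$$

About $\log_2m$ scales of noise would thus remove all degeneracy, provided that at each scale $I$ is chosen before $\xi$ is seen. An ordinary local search sees all of $h$ at once. The algorithm below hides $h$ among many simulated right-hand sides in order to recover the required independence.

## IV. The Algorithm

Arithmetic is exact, and ties are broken by fixed rules. Define

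$$R=\frac{100L^4\Delta^4\gamma}{\varepsilon},\qquad \beta=\frac{12J}{\varepsilon},\qquad M=\left\lceil\frac{R^6}{\sigma}\Bigl(\frac\beta\mu\Bigr)^J\right\rceil,$$

where $\mu=\beta$ if there are no coupling rows and $\mu=1/4$ otherwise. For $0\le j\le J$, the *target*, *noise*, and *drift* are

$$g_j=R\Bigl(\frac\beta M\Bigr)^j,\qquad\eta_j=\frac{\sigma}{R^2}\Bigl(\frac\mu M\Bigr)^j,\qquad\delta_j=R\eta_j .$$

Each sequence at least halves at every step. Since $\mu\le\beta\le R$, we have

$$\delta_j\le g_j,\qquad \gamma\Lambda\eta_j\le g_j/4,\qquad(1+n\Delta\Lambda)\eta_j\le\delta_j/4, \tag{7}$$

$$R^2g_{j+1}\le\eta_j\qquad(j<J). \tag{8}$$

If there are coupling rows, then also $M\delta_{j+1}=\delta_j/4$.

Consider the tree of depth $J$ in which every inner node has $M$ ordered children. Each node $v$ carries a right-hand side $h_v=(p_v,q_v)$. If $v$ has depth $j$ and is the $t$th child of its parent, then

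$$h_v=h_{\mathrm{parent}}+t\delta_j(\mathbf 1,0)+\eta_j\xi_v. \tag{9}$$

Here $(\mathbf 1,0)$ is one on the coupling rows and zero elsewhere. The $\xi_v$ are independent and uniform on $[-1,1]^m$. Summing (9) along a path gives

$$\|h_v-h_{\mathrm{root}}\|\le\eta_0+\delta_0/2\le\sigma/R. \tag{10}$$

A node is called with a point $z$. It either *succeeds* and returns a better point, or returns nothing.

**Step 0 (Initialization):** Draw the $\xi_v$ and, independently, a uniformly random leaf $\ell$. Choose $h_{\mathrm{root}}$ so that (9) gives $h_\ell=h$. Apply the starting rule to $h_{\mathrm{root}}$, and call the root with the point obtained. If the starting rule or any later transfer fails, stop without output.

**Step 1 (Inner node $v$ of depth $j$, called with $z$):** Set $u=z$. For each child in order, do the following.

- i) Transfer a copy of $u$ to the child's right-hand side, and call the child with it.
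- ii) If the child succeeds, transfer the returned point to $q_v$, and let the result be the new $u$.
- iii) If $cu\ge cz+g_j$, succeed and return $u$.

If the children are exhausted without success of $v$, return nothing.

**Step 2 (Leaf $v$, called with $z$):** Let $I=\{i:s_i(z,h_v)\le n\Delta^2g_J\}$. If $\nu(I)>0$, return nothing. Otherwise, extend $I$ to a basis $\mathcal B$, set $u=z$, and repeat the following.

- i) Look for $e\in\{\pm e_i:i\in\mathcal B\}$ that is admissible at $u$ for $h_v$ and has $ce>0$. If there is none, *record* $u$ and return nothing.
- ii) Move $u$ along $e$ until a new row becomes tight or $cu=cz+g_J$. In the latter case, succeed and return $u$.

**Step 3 (Output):** When the root has finished, output the point recorded by $\ell$, if there is one.

We first establish the properties that do not involve probability.

*Theorem 5:* Assume A1. Let a node $v$ of depth $j$ be called with $z\in S(h_v)$. The following hold for as long as the algorithm runs.

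a) Every value of $u$ in $v$ lies in $S_0(q_v)$, satisfies $Ax+By\le p_v+(\delta_j/2)\mathbf 1$, and is within $6^{J-j}\Delta g_j$ of $z$.

b) If $v$ is an inner node, each call of a child is made with a point feasible for that child, and at most $3M/\beta$ children succeed.

c) If $v$ is a leaf, it solves at most $n(n+1)$ linear programs, and any point it records is a local optimum of P1 for $h_v$.

*Proof:* We use induction from the leaves upward.

In a leaf, $u$ stays in $S(h_v)$. Each direction used satisfies $ce\ge1\ge\|e\|/\Delta$, and the total gain is at most $g_J$. Hence $\|u-z\|\le\Delta g_J$, which proves a). No slack changes by more than $n\Delta^2g_J$, so no row outside $I$ becomes tight. Theorem 2 therefore applies to a recorded point.

A move along $\pm e_i$ can end short of the target only by making row $i$ tight. That index is never used again, because the other moves keep the row tight and the opposite direction lowers $cu$. Thus, there are at most $n+1$ rounds, each with at most $n$ tests. This proves c).

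Now let $v$ be an inner node, and write $g,\eta,\delta$ for the parameters at depth $j+1$. A transfer between $v$ and a child moves a point by at most $\Lambda\eta$. It changes $Ax+By$ by at most $\omega=n\Delta\Lambda\eta$, and $\eta+\omega\le\delta/4$ by (7).

If there are coupling rows, we claim that before the $t$th child is called, $u$ satisfies

$$Ax+By\le p_v+(t-\tfrac14)\delta\mathbf 1. \tag{11}$$

This is true for $t=1$. Given (11), the transferred point satisfies

$$Ax+By\le p_v+(t\delta-\eta)\mathbf 1\le p_{\mathrm{child}},$$

so it is feasible for the child. If the child succeeds, then a) for the child shows that the new $u$ satisfies

$$Ax+By\le p_v+(t\delta+\eta+\delta/2+\omega)\mathbf 1\le p_v+(t+\tfrac34)\delta\mathbf 1.$$

This proves (11) for $t+1$. The excess over $p_v$ is thus always at most $(M+1)\delta\le\delta_j/2$. Membership in $S_0(q_v)$ follows from Theorem 3, as does feasibility for the child when there are no coupling rows.

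By (7), a transfer loses at most $g/4$ in the leader's objective. Each successful child therefore raises $cu$ by at least $g/2$. Because of Step 1 iii), the number of successful children is at most $2g_j/g+1\le3g_j/g=3M/\beta$. Each of them moves $u$ by at most

$$6^{J-j-1}\Delta g+2\Lambda\eta\le2\cdot6^{J-j-1}\Delta g.$$

Multiplying the two bounds completes the proof of a). ∎

We can now prove the main result.

*Theorem 6:* Assume A1 and A2, and let the starting rule succeed on $h$ with probability $\alpha$. The algorithm calls this rule once and solves at most $16n^2M^J$ further linear programs, each with $O(L)$ variables and constraints. This number has the form (4), without the second factor if there are no coupling rows. A point is output with probability at least $\alpha-\varepsilon$, taken over $h$ and the algorithm's random choices. Every output is a local optimum of P1 for the given $h$, and a local maximizer of $\Phi_K$ for every $K>\gamma\Delta^2$.

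*Proof:* There are at most $2M^J$ nodes, each accounting for at most $6+n(n+1)$ linear programs. This gives the count. Since $h_\ell=h$, the last assertion follows from Theorems 5 and 1.

To bound the probability, we first study a *reference experiment*. In it, $h_{\mathrm{root}}$ has the law of $h$ and is independent of $\ell$ and of the $\xi_v$. The run then does not depend on $\ell$, and each $\xi_v$ may be drawn just before the transfer to $v$. We show in i)–iii) that $\ell$ usually records a point, and we return to the actual algorithm in iv).

i) *The run is completed.* Success of the starting rule implies $q_{\mathrm{root}}\in Q$. The event $q_{\mathrm{root}}-(\sigma/R)\mathbf 1\in Q$ is contained in the event $q_{\mathrm{root}}\in Q$, and by (3) their probabilities differ by at most $m/R$. On the smaller event, (10) shows that no transfer fails. Thus, the run is completed with probability at least $\alpha-m/R$.

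ii) *Most leaves are called and do not succeed.* By Theorem 5 a), all values of $u$ at the root lie in one polytope $Z(\tilde h)$ with $\|\tilde h\|\le2$. Its vertices have norm at most $2n\Delta$. So $cu$ varies by at most $4n\Delta\gamma<g_0$, and the root does not succeed.

In a completed run, an inner node that is called and does not succeed calls all its children. At most a fraction $3/\beta=\varepsilon/(4J)$ of them succeed. Hence the fraction of leaves that are called and do not succeed is at least

$$\bigl(1-\varepsilon/(4J)\bigr)^J\ge1-\varepsilon/4.$$

iii) *A given leaf is rarely degenerate.* Fix a path $v_0,\dots,v_J$ from the root to a leaf. For each $j\ge1$ such that the run reaches the transfer to $v_j$, let $u^j$ be the value of $u$ in $v_{j-1}$ at that moment. Put

$$h^j=h_{v_j}-\eta_j\xi_{v_j},\qquad I_j=\{i:|s_i(u^j,h^j)|\le Rg_j\}.$$

All three objects are determined before $\xi_{v_j}$ is drawn.

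For $j<J$, Theorem 5 a), (7), (9), and $6^J\le36m^3$ give

$$\|u^{j+1}-u^j\|\le\Lambda\eta_j+6^J\Delta g_j\le37m^3\Delta g_j,\qquad\|h^{j+1}-h^j\|\le g_j.$$

The corresponding slacks thus differ by at most $38L^4\Delta^2g_j\le Rg_j/2$. As $g_{j+1}\le g_j/2$, it follows that $I_{j+1}\subseteq I_j$. The same estimate, applied to the leaf's starting point and right-hand side, shows that the set $I$ of Step 2 is contained in $I_J$.

Now condition on everything that precedes the drawing of $\xi_{v_j}$, where $1\le j<J$. Then $I_j$ is fixed. Because the path is fixed, $h^{j+1}$ is a fixed vector plus $\eta_j\xi_{v_j}$. Whatever happens later in the run, $I_{j+1}$ is a subset of $I_j$ that is $Rg_{j+1}$-tight for $h^{j+1}$. By Theorem 4 and (8), the probability that $I_{j+1}$ is defined and $\nu(I_{j+1})>\nu(I_j)/2$ is at most $2L^3\Delta/R$.

These $J-1$ events have total probability at most $2L^4\Delta/R\le\varepsilon/50$. If the leaf is called and none of them occurs, then

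$$\nu(I)\le\nu(I_J)\le m/2^{J-1}<1.$$

A leaf that is called, has $\nu(I)=0$, and does not succeed must record a point. Hence, in the reference experiment, $\ell$ records a point with probability at least $\alpha-m/R-\varepsilon/4-\varepsilon/50$.

iv) *Comparison with the actual algorithm.* The difference $h_\ell-h_{\mathrm{root}}$ depends only on $\ell$ and the $\xi_v$. Given these, the actual $h_{\mathrm{root}}$ has the law of $h$ shifted by a fixed vector, whose norm is at most $\sigma/R$ by (10). By (3), the probability that $\ell$ records a point differs between the two experiments by at most $m/R$. Since $m/R\le\varepsilon/100$, the result follows. ∎

The bound does not involve the follower's costs $d$, and the follower's response need not be unique. Real leader costs can be treated approximately. If $\|c\|_1\le1$ and $0<\theta<1$, round the entries of $c$ to multiples of $\theta/n$, rescale, and apply Theorem 6 with $\gamma\le2n/\theta$. The output $z^*$ is exactly feasible, and $cz\le cz^*+\theta\|z-z^*\|$ for all feasible $z$ near $z^*$. We do not know whether (4) can be replaced by a polynomial.

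## V. Illustrative Examples

The first example shows that noise alone does not repair the stopping test of [2].

*Example E1:* Let $0<q_1<q_2$. The leader maximizes $x+4y_2$ and the follower maximizes $-y_1-y_2$, subject to

$$x-y_1+y_2\le q_1,\qquad x+y_1+y_2\le q_2,\qquad x,y_1,y_2\ge0.$$

Put $t=(q_2-q_1)/2$. The follower's response is $y=(\max\{0,x-q_1\},0)$ for $0\le x\le q_1+t$. The leader then receives $x$, so the only local optimum is $(q_1+t,t,0)$.

The method of [2] optimizes P2 alternately in $z$ and $w$, and raises $K$ until the gap vanishes. Start it with $w=0$. The optimal vertex is $(0,t,q_1+t)$ for $K<2$, it is $(0,0,q_1)$ for $2<K<3$, and it is $(q_1,0,0)$ for $K>3$. At all three vertices $w=0$ remains optimal, and the gap vanishes only at the last. The method therefore stops at $(q_1,0,0)$ for every such $q$. Theorem 2 does not certify this point, because $(1,1,0)$ is an admissible improving direction.

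The second example shows why Theorem 6 needs both the noise and the starting rule. It uses the homogeneity device of [1], [11].

*Example E2:* Take a graph $(V,E)$ with maximum cut $\kappa$, and an integer $1\le k\le|E|$. The leader controls $\tau$ and $x_i$, $i\in V$. The follower minimizes $\sum_{ij\in E}y_{ij}$. All variables are nonnegative, and the constraints are

$$x_i\le\tau\le1,\qquad x_i\le y_{ij},\qquad x_j\le y_{ij},\qquad y_{ij}\le1.$$

These are difference constraints, so $\Delta=1$. The leader maximizes

$$cz=2\sum_{ij\in E}(2y_{ij}-x_i-x_j)-(2k-1)\tau,$$

so $\gamma\le10|E|$. On the feasible set, $cz=2\sum|x_i-x_j|-(2k-1)\tau$. By convexity, its maximum for fixed $\tau$ is $(2\kappa-2k+1)\tau$.

The feasible set is star-shaped about the origin. If $\kappa<k$, every other feasible point has a negative value and is improved by shrinking, so the origin is the only local optimum. If $\kappa\ge k$, the origin is not a local optimum. Thus, without noise, finding a local optimum is NP-hard even with $\Delta=1$, small costs, and no coupling rows.

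Now add the coupling row $-cz\le-1/2$. Expansion along this row gives $\Delta\le\gamma$. Increase each right-hand side by any amount up to $1/(8\gamma\Lambda)$. By Theorem 3, the maximum of $cz$ over $S_0(q)$ is then at least $7/8$ if $\kappa\ge k$, and at most $1/8$ otherwise. The perturbed problem is therefore feasible exactly when $\kappa\ge k$. With coupling rows, finding a starting point remains NP-hard under noise of inverse polynomial size.

## References

[1] A. A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Math. Programming*, vol. 195, pp. 783–792, 2022.

[2] G. Anandalingam and D. J. White, "A solution method for the linear static Stackelberg problem using penalty functions," *IEEE Trans. Automat. Contr.*, vol. 35, pp. 1170–1173, 1990.

[3] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, pp. 855–881, 2006.

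[4] C. Buchheim and L. T. Duer, "Parameterized complexity of bilevel linear optimization," arXiv:2612.28938, 2026.

[5] M. Campêlo, S. Dantas, and S. Scheimberg, "A note on a penalty function approach for solving bilevel linear programs," *J. Global Optim.*, vol. 16, pp. 245–255, 2000.

[6] M. Campêlo and S. Scheimberg, "A study of local solutions in linear bilevel programming," *J. Optimiz. Theory Appl.*, vol. 125, pp. 63–84, 2005.

[7] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Programming*, vol. 34, pp. 251–264, 1986.

[8] M. Etscheid and H. Röglin, "Smoothed analysis of local search for the maximum-cut problem," *ACM Trans. Algorithms*, vol. 13, no. 2, 2017.

[9] E. M. Kalmoun, "On local minimizers of the gap penalty for generalized bilevel programs," arXiv:2612.32369, 2026.

[10] J. B. Orlin, A. P. Punnen, and A. S. Schulz, "Approximate local search in combinatorial optimization," *SIAM J. Comput.*, vol. 33, pp. 1201–1214, 2004.

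[11] O. A. Prokopyev and T. K. Ralphs, "On the complexity of finding locally optimal solutions in bilevel linear optimization," *Operations Res.*, 2026, doi:10.1287/opre.2024.1411.

[12] A. Schrijver, *Theory of Linear and Integer Programming*. Chichester: Wiley, 1986.

[13] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, pp. 385–463, 2004.

[14] G. Still, "Linear bilevel problems: Genericity results and an efficient method for computing local minima," *Math. Methods Oper. Res.*, vol. 55, pp. 383–400, 2002.

[15] N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," arXiv:2510.21126.

[16] L. Vicente, G. Savard, and J. Júdice, "Descent approaches for quadratic bilevel programming," *J. Optimiz. Theory Appl.*, vol. 81, pp. 379–399, 1994.

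[17] D. J. White and G. Anandalingam, "A penalty function approach for solving bi-level linear programs," *J. Global Optim.*, vol. 3, pp. 397–419, 1993.

[18] P. Wolfe, "A technique for resolving degeneracy in linear programming," *J. Soc. Indust. Appl. Math.*, vol. 11, pp. 205–211, 1963.

[19] J. J. Ye and D. L. Zhu, "Optimality conditions for bilevel programming problems," *Optimization*, vol. 33, pp. 9–27, 1995.
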